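# How Many Bound Propagations Does It Take to Certify an $\ell_0$-Ball?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verifiers for few-pixel attacks split the $\ell_0$-ball into pieces and run linear bound propagation on each. The top-$t$ propagation of Shapira and Drachsler-Cohen reduces the number of pieces, and FocusBranch reduces it further. We determine how far this can go on random ReLU networks of any fixed depth: we find the exact exponent of the number of pieces that the triangle relaxation needs, minimized over all decompositions. Suppose the image has $v$ pixels, the attacker changes $t$ of them, and a single propagation certifies radius $r<t$. For Gaussian weights and width $v^{\mu+1/2}$ with $\mu\ge1$, boxes need $v^{t+o(1)}$ pieces, top-$t$ needs $v^{t-r^2/t+o(1)}$, and FocusBranch needs at least $v^{t-r-o(1)}$. For generic $r$, the optimum is $v^{t-H+o(1)}$, for an explicit $H$ whose integer part is $\min\{t,\lfloor\max(r,r^2/\mu)\rfloor\}$. On sufficiently wide networks, top-$t$ with covering designs is optimal exactly when the first-layer weights have exponential or heavier tails.

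## 1 Introduction

An image classifier can be misled by changing a few pixels. To rule out such attacks, a verifier must analyze an $\ell_0$-ball, which is a union of $\binom vt$ boxes. A single linear bound propagation is rarely precise enough. Complete verifiers therefore cover the ball with pieces and certify them one by one, and the number of pieces governs their running time.

Calzone and CoVerD use boxes over the blocks of a covering design (Shapira et al. 2023, 2024). Shapira and Drachsler-Cohen (2025) characterize the convex hull of an $\ell_0$-ball and replace each box with this hull, over which top-$t$ propagation is exact. FocusBranch, the current state of the art, also lets some perturbed pixels lie outside the block (Deng et al. 2026a,b). The evidence for each speedup is experimental. How much does each change save, and how much is left for any other decomposition?

We answer both questions for random networks. The pieces may have any shape and may be chosen after seeing the weights. Each piece is analyzed over its exact convex hull, with the optimal layer-wise relaxation.

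The lower bound shows that every large piece contains a small tree of attacks that already defeats the relaxation. There are few small trees, so a union bound handles all pieces at once. The matching decomposition groups attacks by the neurons that they affect most.

This paper contributes:

- The exact exponent of the smallest certified cover of an $\ell_0$-ball (Theorems 1 and 2).
- The exact exponents of boxes, top-$t$ blocks, and FocusBranch nodes (Theorem 3).
- A decomposition whose saving in the exponent is quadratic in $r$ on Gaussian networks, whereas the saving of FocusBranch is at most $r$.

## 2 Preliminaries

This section defines the verification model and the networks.

**Pieces.** Fix an image $\bar x\in\mathcal D=[0,1]^v$. The ball $\mathcal B=\mathcal B_0^t(\bar x)$ consists of the $y\in\mathcal D$ that differ from $\bar x$ in at most $t$ pixels. For $S\subseteq[v]$, the box $\mathcal D_S$ consists of the $y\in\mathcal D$ that agree with $\bar x$ outside $S$. A *piece* is any nonempty compact subset of $\mathcal D$.

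A pixel is *saturated* if $\bar x_i\in\{0,1\}$. We assume that at least $cv$ pixels are saturated, as in an image with a black background. A *corner* is obtained from $\bar x$ by flipping exactly $t$ saturated pixels.

**Relaxation.** A network with $L$ hidden layers computes $x^0=y$, $n^l=A^lx^{l-1}+b^l$, and $x^l=\mathrm{ReLU}(n^l)$. Its output is the scalar $o=n^{L+1}$, and it is robust if $o>0$ on $\mathcal B$.

For a piece $P$, define convex sets $Q_1,\dots,Q_{L+1}$ as follows.

- $Q_1$ consists of the pairs $(y,n^1)$ with $y\in Conv(P)$.
- Let $I^l_j$ be the range of $n^l_j$ over $Q_l$. Then $Q_{l+1}$ extends each point of $Q_l$ by every $x^l$ for which each $(n^l_j,x^l_j)$ lies in the convex hull of the graph of ReLU over $I^l_j$, and by the resulting $n^{l+1}$.

The piece is *certified* if $o>0$ on $Q_{L+1}$. Subsets of certified pieces are certified.

This is the optimal layer-wise triangle relaxation (Salman et al. 2019). By induction over the layers, every inequality that DeepPoly, CROWN, or interval propagation derives for $P$ holds on these sets. Hence our lower bounds apply to all the verifiers above.

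**Networks.** Every hidden layer has width $m=\lceil v^{\mu+1/2}\rceil$, where $\mu>1/2$. The weights and hidden biases are independent. Hidden biases are $\mathcal N(0,1)$, and entries of $A^l$ are $\mathcal N(0,1/m)$ for $l\ge2$. In the first layer, $A^1_{ji}=w_{ji}/\sqrt v$, where the $w_{ji}$ are copies of a symmetric variable $w$ with
$$\ln\Pr[|w|>x]=-(1+o(1))(x/\sigma)^p\qquad(x\to\infty).$$
Gaussian weights have $p=2$, and Laplace weights have $p=1$. Set $\lambda=\sigma(\ln v)^{1/p}$. Uniformly for $x$ in compact subsets of $(0,\infty)$,
$$\Pr[w>x\lambda]=v^{-x^p+o(1)}.\tag{1}$$

**Margin.** The output bias sets the margin $\gamma=o(\bar x)$, which we measure in pixels. Let $z^l=n^l(\bar x)$ and
$$T_l(a)=\frac1{\sqrt{8\pi m}}\sum_{j=1}^m(a-|z^l_j|)_+.$$
For $r>0$, define
$$\rho_1=r\lambda/\sqrt v,\qquad \rho_{l+1}=T_l(\rho_l),\qquad \gamma=\rho_{L+1}.$$
Every positive margin corresponds to exactly one $r$. We will see that $r$ is the radius at which a single propagation stops certifying the whole ball.

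The integers $t\ge2$ and $L\ge1$, the reals $\mu$, $c>0$, and $r\in(0,t)$, and the law of $w$ are fixed, while $v\to\infty$. *With high probability* (w.h.p.) means with probability $1-o(1)$. A quantity has *exponent* $e$ if its base-$v$ logarithm converges to $e$ in probability.

## 3 The Optimal Cover of an $\ell_0$-Ball

This section determines the smallest number of certified pieces that cover $\mathcal B$.

**Illustration.** Take Gaussian weights, $t=4$, and $r$ slightly above $2$. Roughly, a piece is certified if it moves $\langle w_j,y\rangle$ by less than $r\lambda$ for most neurons $j$. Among $v^h$ weights, the largest is about $\sqrt h\,\lambda$.

- Over a block of $v^{1/4}$ pixels, top-$t$ adds four contributions of $\lambda/2$. Such a block is certified, and about $v^3$ blocks cover the ball.
- Fixing two locations and leaving two free also gives $2\lambda$, but needs only about $v^2$ pieces.
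- Only about $v^\mu$ first-layer neurons can change sign. A given triple of pixels moves all but a few of them by at most about $\sqrt{3\mu}\,\lambda$. For $\mu=4/3$, we can thus leave three locations free, provided that we group the triples by their exceptional neurons. Then $O(v)$ pieces suffice.

**General case.** A *profile* is a vector $h\in[0,1]^t$. It describes a piece in which the $k$-th perturbed pixel has $v^{h_k}$ possible locations. Write $|h|=\sum_kh_k$, and define
$$\Phi(h)=\max\Big\{\sum_{k=1}^tg_k^{1/p}\ \Big|\ 0\le g\le h,\ |g|\le\mu\Big\},\qquad H(r)=\max\{|h|\mid\Phi(h)\le r\}.$$
The function $\Phi$ is nondecreasing. It is also continuous, since if $g$ is admissible for $h$, then $\min(g,h')$ is admissible for $h'$.

**Theorem 1.** *Let $C$ be the smallest number of certified pieces that cover $\mathcal B$.*

1. *For every $\epsilon>0$, w.h.p. $C\ge v^{t-H(r)-\epsilon}$.*
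2. *If $\Phi(h)<r$, then w.h.p. $C=O(v^{t-|h|})$. If $h$ has at most $f\ge1$ nonzero entries, such a cover can be verified with $O(mv^f)$ preprocessing and one linear bound propagation per piece.*

*In particular, $C$ has exponent $t-H(r)$ at every $r$ where the nondecreasing function $H$ is continuous.*

The exponent does not depend on the depth. The proof uses three lemmas, which are proved in the appendix.

### 3.1 Reduction to the First Layer

By (1) and a union bound, w.h.p. all $|w_{ji}|\le(\mu+2)^{1/p}\lambda$. Let $K_1=t(\mu+2)^{1/p}/r$. A first-layer neuron can then change sign on $\mathcal B$ only if it lies in
$$U=\{j\mid |z^1_j|\le K_1\rho_1\}.$$
Set $N=m\rho_1=\Theta(v^\mu\lambda)$. Conditioned on the row $w_j$, the Gaussian bias gives $\Pr[j\in U]\le K_1\rho_1$. Hence, if a property of $w_j$ has probability at most $\pi$, the Chernoff bound gives
$$\Pr[\text{at least $q$ neurons of $U$ have the property}]\le(eK_1N\pi/q)^q.\tag{2}$$
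In particular, w.h.p. $|U|=O(N)$. For a piece $P$, let $u_j^\pm=\max_{y\in P}\langle\pm w_j,y-\bar x\rangle$.

**Lemma 1.** *For every $\xi>0$ there is $\delta>0$ such that, w.h.p., the network is robust and the following hold for all pieces $P\subseteq\mathcal B$.*

*(a) If $\max(u_j^+,u_j^-)\le(r-\xi)\lambda$ for all but $\delta N$ neurons of $U$, then $P$ is certified. One linear bound propagation proves this, given any upper bounds on the $u_j^\pm$ that satisfy the same condition and are at most $t\max_{j,i}|w_{ji}|$.*

*(b) If $\min(u_j^+,u_j^-)\ge(r+\xi)\lambda$ for all but $\delta N$ neurons of $U$, then $P$ is not certified.*

For the whole ball of radius $s\le t$, (1) and (2) give $u_j^\pm=(s+o(1))\lambda$ for all but $o(N)$ neurons of $U$. So w.h.p. that ball is certified if $s<r$, and is not if $s>r$.

### 3.2 The Lower Bound

Let $V_1,\dots,V_t$ be any disjoint sets of saturated pixels, and identify each tuple in $V_1\times\dots\times V_t$ with its corner. A *tree* with branching $(d_1,\dots,d_t)$ is a nonempty set of such tuples in which every occurring prefix of length $k-1$ has exactly $d_k$ extensions to length $k$. Its size is $\prod_kd_k$, and its *reach* is $\sum_k(\log_vd_k)^{1/p}$.

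**Lemma 2.** *Every nonempty $\mathcal F\subseteq V_1\times\dots\times V_t$ contains a tree of size at least $|\mathcal F|/(1+\ln v)^t$.*

**Lemma 3.** *Fix $\xi>0$. Let $\mathcal T$ be a set of at most $\exp(v^\mu)$ trees, chosen independently of the network, each with reach at least $r+2\xi$. W.h.p., no piece that contains a tree of $\mathcal T$ is certified.*

*Proof of Theorem 1(1).* Write $H=H(r)$. We may assume $H+\epsilon\le t$. On the compact set of profiles with $|h|\ge H+\epsilon/3$ we have $\Phi>r$, and so $\Phi\ge r+3\xi$ for some $\xi>0$. Choose $\eta\in(0,1)$ with $(1-\eta)^{1/p}(r+3\xi)\ge r+2\xi$.

Fix $V_1,\dots,V_t$ of size $\lfloor cv/t\rfloor$. Let $\mathcal T$ consist of all trees in their product that have reach at least $r+2\xi$ and size at most $2^tv^{(1-\eta)\mu}$. Then $\ln|\mathcal T|=O(v^{(1-\eta)\mu}\ln v)$, so Lemma 3 applies.

Consider any piece that contains at least $v^{H+\epsilon/2}$ corners of the product. By Lemma 2, for large $v$ it contains a tree whose profile $h_k=\log_vd_k$ satisfies $|h|\ge H+\epsilon/3$. Let $g$ attain $\Phi(h)$, and prune the tree to branching $\lceil v^{(1-\eta)g_k}\rceil\le d_k$. The pruned tree has size at most $2^tv^{(1-\eta)\mu}$ and reach at least $(1-\eta)^{1/p}\Phi(h)\ge r+2\xi$. It thus lies in $\mathcal T$, and the piece is not certified.

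The product has $\Omega(v^t)$ corners, so $C=\Omega(v^{t-H-\epsilon/2})$. ∎

A box over $t$ pixels contains at most one corner. The bound therefore remains true when such boxes are decided exactly, as CoVerD and FocusBranch do with a MILP solver.

### 3.3 A Matching Decomposition

*Proof of Theorem 1(2).* Choose $\xi>0$ with $\Phi(h)\le r-2\xi$, and take $\delta$ from Lemma 1. Choose $\eta>0$ such that $(x+\eta)^{1/p}\le x^{1/p}+\xi/t$ for all $x\in[0,1]$. Call position $k$ *free* if $h_k>0$. We partition the tuples $(i_1,\dots,i_t)\in[v]^t$ whose free entries are distinct, in two steps.

*Splitting by pixels.* For each $k$, partition $[v]$ into $O(v^{1-h_k})$ cells of size at most $\lceil v^{h_k}\rceil$. A neuron $j\in U$ is *loud* on a cell of position $k$ if $|w_{ji}|^p>(h_k+\eta)\lambda^p$ for some $i$ in the cell. By (1), a row has this property with probability at most $v^{-\eta+o(1)}$. By (2), w.h.p. every cell has at most $\delta N/(2t)$ loud neurons.

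*Splitting by neurons.* A neuron $j\in U$ is *heavy* for a tuple if
$$\sum_{k\text{ free}}|w_{ji_k}|^p>(\mu+\eta)\lambda^p.$$
Since $\mathbb E\exp(\beta|w/\sigma|^p)<\infty$ for every $\beta<1$, Markov's inequality bounds the probability of this inequality by $v^{-\mu-\eta+o(1)}$. Let $q=\lceil(t+1)/\eta\rceil$. By (2) and a union bound, w.h.p. every tuple has fewer than $q$ heavy neurons.

Partition $U$ into a constant number of groups, each of size at most $\delta N/(2q)$. The *type* of a tuple is the set of groups that contain one of its heavy neurons. There are $O(1)$ types.

*The pieces.* For each choice of $t$ cells and a type, take the union of the boxes $\mathcal D_{\{i_1,\dots,i_t\}}$ over the matching tuples. These $O(v^{t-|h|})$ pieces cover $\mathcal B$.

Fix a piece. Discard the neurons that are loud on one of its cells or that belong to a group of its type. At most $\delta N$ neurons are discarded. For a remaining $j\in U$ and a matching tuple, put $g_k=(|w_{ji_k}/\lambda|^p-\eta)_+$.

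Since $j$ is not loud, $g\le h$, and in particular $g$ vanishes outside the free positions. Since $j$ is not heavy, either $g=0$ or $|g|\le(\mu+\eta)-\eta$. Thus $g$ is admissible for $h$, and
$$\sum_k|w_{ji_k}|\le\lambda\sum_k(g_k+\eta)^{1/p}\le(\Phi(h)+\xi)\lambda\le(r-\xi)\lambda.$$
The maximum of the left side over the matching tuples bounds $u_j^\pm$. Hence Lemma 1(a) certifies the piece.

*Preprocessing.* The type depends only on the free entries. One pass over their at most $v^f$ values tabulates $\max\sum_{k\text{ free}}|w_{ji_k}|$ for every neuron, type, and choice of free cells. The other cells are single pixels, so the bounds for a piece follow from the table in $O(m)$ time. ∎

### 3.4 Closed Forms

Let $\{r\}=r-\lfloor r\rfloor$. Dropping the constraint $|g|\le\mu$ turns $H$ into
$$H_\infty=\max\Big\{\sum_kx_k^p\ \Big|\ x\in[0,1]^t,\ \sum_kx_k\le r\Big\}=\begin{cases}t(r/t)^p&p\le1,\\ \lfloor r\rfloor+\{r\}^p&p\ge1.\end{cases}$$
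Indeed, a concave symmetric objective is maximized at equal coordinates, and a convex objective is maximized at a vertex.

**Theorem 2.**

1. *If $\mu>H_\infty$, then $H(r)=H_\infty$. If $\mu<H_\infty$, then some profile has $\Phi(h)<r$ and $|h|>H_\infty$.*
2. *For $p>1$, a profile of the form $(1,\dots,1,\theta,0,\dots,0)$ attains $H(r)$, and*
$$\lfloor H(r)\rfloor=\min\Big\{t,\ \Big\lfloor\max\big(r,(r^p/\mu)^{1/(p-1)}\big)\Big\rfloor\Big\}.$$

*Proof.* (1) Since $\Phi(h)\le\sum_kh_k^{1/p}$, we have $H(r)\ge H_\infty$. Suppose $\mu>H_\infty$ and $|h|>H_\infty$. Some $g\le h$ then has $H_\infty<|g|\le\mu$, and so $\Phi(h)\ge\sum_kg_k^{1/p}>r$.

Suppose instead that $\mu<H_\infty$, and let $h_k=x_k^p$ for a maximizer $x$. Then $h$ is not admissible for itself, so $\Phi(h)<r$. As $H_\infty<t$, continuity lets us increase some coordinate slightly.

(2) For $p>1$, $\Phi$ is concave, because it maximizes a concave function under constraints that are linear in $(g,h)$. Its minimum over the profiles with a given sum is therefore attained at a vertex, which has the stated form up to order. So, for an integer $s\in[t]$, we have $H(r)\ge s$ exactly when the profile with $s$ ones and $t-s$ zeros has $\Phi\le r$. For this profile, $\Phi=\min(s,s^{1-1/p}\mu^{1/p})$. ∎

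## 4 The Decompositions of Existing Verifiers

This section restricts the shape of the pieces. A *top-$t$ block* is a set $\mathcal B\cap\mathcal D_S$. A *FocusBranch node* $\mathcal B_{S,s}$ consists of the points of $\mathcal B$ that change at most $s$ pixels outside $S$. Blocks are the nodes with $s=0$. In every case, the cover may be selected after seeing the weights.

**Theorem 3.** *Suppose that $r$ is not an integer and $\mu>(r/t)^p$. The smallest certified cover has exponent:*

1. *$t$, for boxes $\mathcal D_S$.*
2. *$t-t(r/t)^p$, for top-$t$ blocks.*
3. *$t-t(r/t)^p$ if $p\le1$, and $t-\lfloor r\rfloor-\{r\}^p/(t-\lfloor r\rfloor)^{p-1}$ if $p\ge1$, for FocusBranch nodes.*

*Moreover, w.h.p. every certified cover drawn from a given class of at most $\exp(v^\mu)$ pieces, fixed independently of the network, has size at least $v^{t-H_\infty-o(1)}$. Some such class attains this exponent.*

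*Proof.* For an integer $0\le s<r$, let
$$\kappa_s=\Big(\frac{r-s}{t-s}\Big)^p,\qquad F_s=s+(t-s)\kappa_s.$$
Then $\kappa_s\le(r/t)^p<\min(\mu,1)$. Fix a small $\epsilon>0$.

*Nodes, lower bound.* Set $d=\lceil v^{\kappa_s+\epsilon}\rceil$ if $s<r$, and $d=1$ if $s>r$. Suppose that $S$ has at least $(t-s)d$ saturated pixels. Choose $t-s$ disjoint sets of $d$ of them. From the remaining saturated pixels of the image, choose $s$ disjoint sets of size $\lfloor cv/(2t)\rfloor$ by a fixed rule.

The product of these $t$ sets is a tree inside $\mathcal B_{S,s}$, and its reach exceeds $r$ by a constant. For each $s$, at most $v^{td}=\exp(o(v^\mu))$ trees arise in this way. By Lemma 3, w.h.p. no such node is certified. Hence a certified node has no corner if $s>r$, and has $O(d^{t-s}v^s)=O(v^{F_s+t\epsilon})$ corners if $s<r$. There are $\Omega(v^t)$ corners to cover.

*Nodes, upper bound.* Fix $s<r$. Partition $[v]$ into $O(v^{1-\kappa_s+\epsilon})$ cells of size at most $\lceil v^{\kappa_s-\epsilon}\rceil$, and let $S$ range over the unions of $t-s$ cells. The resulting $O(v^{t-F_s+t\epsilon})$ nodes cover $\mathcal B$. Apply the bound on loud neurons to these cells and to the single cell $[v]$. W.h.p., in each node, all but $o(N)$ neurons of $U$ have
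$$u_j^\pm\le\big((t-s)(\kappa_s-\epsilon+\eta)^{1/p}+s(1+\eta)^{1/p}\big)\lambda.$$
For small $\eta$, the coefficient of $\lambda$ is below $r$, and Lemma 1(a) applies.

Thus blocks have exponent $t-F_0$, and nodes have exponent $t-\max_{s<r}F_s$. Now $F_s=\sum_kx_k^p$, where $x$ has sum $r$ and consists of $s$ ones followed by equal entries. Passing from $s+1$ to $s$ averages the last $t-s$ entries. By Jensen's inequality, the maximum is at $s=0$ for $p\le1$ and at $s=\lfloor r\rfloor$ for $p\ge1$.

*Boxes.* The profile $h=0$ gives a certified cover by $O(v^t)$ boxes. For the lower bound, choose an integer $t'\ge2$ with $t'\epsilon^{1/p}>r$. The network does not depend on $t$, so Lemma 3 also holds for trees with $t'$ levels. A box with $t'\lceil v^\epsilon\rceil$ saturated pixels contains a product tree of reach at least $t'\epsilon^{1/p}$, and there are $\exp(o(v^\mu))$ such trees. So w.h.p. every certified box has $O(v^{t\epsilon})$ corners.

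*Fixed classes.* Take $V_1,\dots,V_t$ as in the proof of Theorem 1(1). For each piece of the class that has at least $v^{H_\infty+\epsilon}$ corners in their product, select one tree by Lemma 2. By compactness and the definition of $H_\infty$, the reaches of these trees exceed $r$ by a constant. Lemma 3 then shows that w.h.p. none of these pieces is certified.

Conversely, if $\sum_kh_k^{1/p}<r$, the construction of Section 3.3 works without types. Fixing one partition of $[v]$ for each cell size gives a class of at most $v^{2t}$ pieces that serves all such $h$. ∎

**Comparison.** The table gives the exponents for $t=10$ and $r=2.5$. The entry $6.00$ comes from the profile $(1,1,1,1,x^2,0,\dots,0)$, where $x\approx0.053$ solves $x+2\sqrt{1.5-x^2}=2.5$.

| Pieces | $p=2,\ \mu=1.5$ | $p=2,\ \mu=6$ | $p=\frac12,\ \mu=6$ |
|---|---|---|---|
| Boxes | 10 | 10 | 10 |
| Top-$t$ blocks | 9.38 | 9.38 | 5 |
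| FocusBranch nodes | 7.97 | 7.97 | 5 |
| Best fixed class | 7.75 | 7.75 | 5 |
| Arbitrary | 6.00 | 7.75 | 5 |

Top-$t$ saves a polynomial factor over boxes. When $\mu>H_\infty$, its exponent is optimal among all decompositions if and only if $p\le1$. For $p>1$ and $r<t-1$, FocusBranch is not optimal either, even among fixed classes.

The improvement also holds for running time. For Gaussian weights, take a positive integer $s<r^2/\mu$ with $s\le t/2$. Theorem 1(2) verifies the ball in the time of $O(v^{t-s})$ propagations, including preprocessing. FocusBranch needs at least $v^{t-r-o(1)}$ propagations.

**Scope.** The results are asymptotic and concern random networks, so they do not predict running times on trained ones. Splits on first-layer neurons define input pieces and are covered by the lower bound. Splits on deeper neurons and stronger ReLU relaxations are not covered.

Some restriction on the relaxation is necessary. For $L=1$, a Lipschitz bound in the style of Weng et al. (2018) certifies these same networks in $O(mv)$ time (see the remark after the proof of Lemma 1).

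## 5 Related Work

Top-$t$ propagation originates with Chiang et al. (2020) and Xu et al. (2020). Shapira and Drachsler-Cohen (2025) extend it and combine it with covering designs. The idea of fixing some locations while leaving others free comes from Deng et al. (2026a). These works establish correctness and measure speed. We know of no earlier lower bound for arbitrary decompositions of an $\ell_0$-ball, and of no earlier exponent for these verifiers.

Salman et al. (2019) identify the barrier of layer-wise relaxations experimentally. Tang (2022) analyzes how linear relaxation errors grow with the weights and the depth. Neither counts subproblems. Tjandraatmadja et al. (2020) and Behl et al. (2021) give relaxations that are stronger than the triangle and fall outside our model.

The closest mathematical work is by Barvinok and Samorodnitsky (2007), who relate the size of a set family to its expected maximum random weight. They single out exponential tails. They also show that, among families of a given exponential size, a product of at most two Hamming spheres asymptotically minimizes this weight. Our $H_\infty$ is a counterpart for fixed $t$. The function $H$ addresses a different situation, in which the family is chosen after seeing finitely many weight vectors. Maxima over trees with independent levels are familiar from the generalized random energy model (Derrida 1985), and Lemma 2 is a standard pigeonhole argument.

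## 6 Conclusion

On random networks, certifying an $\ell_0$-ball with the triangle relaxation takes $v^{t-H(r)+o(1)}$ pieces, for all but countably many $r$ and at every fixed depth. On sufficiently wide networks, top-$t$ with covering designs reaches this exponent exactly for exponential or heavier tails. On Gaussian networks of moderate width, grouping attacks by their exceptional neurons improves on both top-$t$ and FocusBranch, and no other decomposition has a smaller exponent.

## Appendix: Proofs

### Proof of Lemma 1

Decreasing $\xi$ strengthens the lemma, so assume $\xi<r$ and $1+\xi/r\le K_1$. Define
$$N_l=m\min(\rho_l,1),\qquad U_l(K)=\{j\mid|z^l_j|\le K\rho_l\},\qquad J^l=\mathrm{diag}(\mathbf 1_{\{z^l_j>0\}}).$$
Let $M^{k,k}=A^k$, and $M^{l,k}=A^lJ^{l-1}M^{l-1,k}$ for $l>k$. All $O(\cdot)$ and $o(\cdot)$ terms below are uniform over pieces and independent of $\delta$.

**Step 1: Properties of the network.** For any fixed $K,\theta>0$, the following hold w.h.p.

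**(F1)** *We have $\max|w_{ji}|\le(\mu+2)^{1/p}\lambda$, $\|A^l\|_{\rm op}\le3$ for $l\ge2$, and $\|z^l\|_2^2=O(m)$ for $l\le L$.*

The first bound was noted in Section 3.1, and the second is the standard bound for Gaussian matrices. The third follows from Chebyshev's inequality for $l=1$, and then from $\|z^{l+1}\|_2\le\|b^{l+1}\|_2+3\|z^l\|_2$.

**(F2)** *For $l\le L$, we have $|U_l(K)|=\Theta(N_l)$, $\rho_{l+1}=\Theta(N_l\rho_l/\sqrt m)$, and $\rho_{l+1}/\rho_l\ge v^{\Omega(1)}$.*

Use induction on $l$. Condition on the earlier layers, which determine $\rho_l$. The $z^l_j$ are then independent, and each is a standard Gaussian plus an independent centered variable of variance $O(1)$. Hence $\Pr[|z^l_j|\le a]=\Theta(\min(a,1))$. Since $N_l\ge N_1\ge v^\mu$, the Chernoff bound gives the first claim. Its cases $K=\frac12$ and $K=1$ give the second. The third follows because $N_1/\sqrt m\ge v^{(\mu-1/2)/2}$.

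**(F3)** *We have $\max_i\sum_{j\in U}|w_{ji}|=O(N_1)$.*

The terms $\mathbf 1_{\{j\in U\}}|w_{ji}|$ are independent over $j$ and have mean $O(\rho_1)$. Truncate them at $O(\lambda)$ using (F1), and apply the Chernoff bound and a union bound over $i$.

**(F4)** *The entries of $M^{l,k}$ are $O(\rho_1\ln^{L+1}v)$ for $k=1$, and $O(m^{-1/2}\ln^{L+1}v)$ for $k\ge2$.*

The entries of $A^1$ are $O(\rho_1)$, and those of later $A^k$ are at most $m^{-1/2}\ln v$ in absolute value. Given the earlier layers, an entry of $M^{l,k}$ is a centered Gaussian whose standard deviation is at most the largest absolute entry of $M^{l-1,k}$. By a union bound, each layer loses at most a factor of $\ln v$.

**(F5)** *Every row $a$ of $A^{l+1}$ satisfies $\sum_{j\in U_l(K)}a_j^2=O(N_l/m)$ and*
$$\sum_j(\pm a_j)_+\cdot\tfrac12(\theta\rho_l-|z^l_j|)_+=T_l(\theta\rho_l)+o(\rho_{l+1}).$$

Condition on the first $l$ layers. The first claim is a chi-square tail bound. The second sum has mean $T_l(\theta\rho_l)$, and by (F2) it is an $O(\rho_{l+1}/\sqrt{N_l})$-Lipschitz function of the standard Gaussian vector $\sqrt m\,a$. Gaussian concentration and a union bound over the rows give the claim.

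**Step 2: Linearization.** A *run* is an assignment $(y,n^1,x^1,\dots)$ with $y\in Conv(\mathcal B)$ that satisfies the affine equations of the network, but not necessarily the ReLU equations. Put
$$\Delta^l=n^l-z^l,\qquad R^0=y-\bar x,\qquad R^l=x^l-J^ln^l.$$
Then $\Delta^{l+1}=A^{l+1}(J^l\Delta^l+R^l)$, and so
$$\Delta^l=\sum_{k=0}^{l-1}M^{l,k+1}R^k.\tag{3}$$

We choose constants $K_l\ge K_1$ inductively and write $U_l=U_l(K_l)$. A run is *tame at layer $l$* if $R^l$ is supported on $U_l$ and $\|R^l\|_\infty\le2K_l\rho_l$. We claim that every run that is tame at layers $1,\dots,l-1$ satisfies
$$\|\Delta^l-A^lR^{l-1}\|_\infty=o(\rho_l),\qquad\|\Delta^l\|_\infty\le K_l\rho_l,\qquad\sum_{j\in U_l}|\Delta^l_j|=o(N_l\rho_l),\tag{4}$$
where the last bound is claimed for $l\le L$.

For $l=1$, this follows from $\|R^0\|_1\le t$, (F1), and (F3). In particular, the last sum is $O(N_1/\sqrt v)=O(N_1\rho_1/\lambda)$.

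For $l\ge2$, tameness and (F2) give $\|R^k\|_1=O(\sqrt m\,\rho_{k+1})$ for $1\le k<l$. By (F4), term $k$ of (3) has entries $O(\rho_{k+1}\ln^{L+1}v)$, and this also holds for $k=0$. For $k<l-1$, these entries are $o(\rho_l)$ by (F2), which proves the first bound.

Next, $\|R^{l-1}\|_2=O(\sqrt{N_{l-1}}\,\rho_{l-1})$. By Cauchy–Schwarz and (F5), $\|A^lR^{l-1}\|_\infty=O(\rho_l)$, which determines $K_l$. The last bound follows from the first and from
$$\sum_{j\in U_l}|(A^lR^{l-1})_j|\le3\sqrt{|U_l|}\,\|R^{l-1}\|_2=O(N_l\rho_{l-1})=o(N_l\rho_l).$$

We record one consequence. For such a run and any $E\subseteq U_l$ with $|E|\le\delta N_l$, let $e_j=|\Delta^l_j|+2K_l\rho_l\mathbf 1_{\{j\in E\}}$ on $U_l$, and $e_j=0$ elsewhere. By (4), $\|e\|_2^2\le\|e\|_1\|e\|_\infty\le(O(\delta)+o(1))N_l\rho_l^2$. Hence every row $a$ of $A^{l+1}$ satisfies
$$\sum_j|a_j|e_j\le\big(O(\sqrt\delta)+o(1)\big)\rho_{l+1}.\tag{5}$$

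**Step 3: Chords and robustness.** For a neuron whose input at $\bar x$ is $z$, let $\varphi(n)=\mathrm{ReLU}(n)-\mathbf 1_{\{z>0\}}n$. This function is convex, nonnegative, and 1-Lipschitz, and it vanishes when $|n-z|\le|z|$. The triangle constraint says that $R$ lies between $\varphi(n)$ and the chord of $\varphi$ over the neuron's interval.

Every chord has slope in $[-1,1]$. The chord over $[z-\alpha,z+\alpha]$ has value $\frac12(\alpha-|z|)_+$ at $z$. Enlarging the interval cannot decrease this value.

For $P\subseteq\mathcal B$, all runs in the sets $Q_l$ are tame. Indeed, by induction, (4) puts $I^l_j$ within $K_l\rho_l$ of $z^l_j$. Thus $0\le R^l_j\le K_l\rho_l$, and $R^l_j=0$ for $j\notin U_l$.

This includes the true runs of the network, for which $0\le R^L_j\le|\Delta^L_j|$. By (4) and (5) with $\delta=0$, their output is $(1+o(1))\gamma$. Hence the network is robust.

**Step 4: Part (b).** Fix $1+\xi/r=\theta_1>\dots>\theta_{L+1}>1$. Suppose that
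$$I^l_j\supseteq[z^l_j-\theta_l\rho_l,\ z^l_j+\theta_l\rho_l]$$
for all $j\in U_l\setminus E$, where $|E|\le\delta N_l$. For $l=1$, this is the hypothesis of (b).

Fix a row $a$ of $A^{l+1}$ and any point of $Q_l$. Extend the point by putting $R^l_j$ on its chord if $a_j>0$, and on $\varphi$ otherwise. By Step 3,
$$\langle a,R^l\rangle\ge\sum_j(a_j)_+\cdot\tfrac12(\theta_l\rho_l-|z^l_j|)_+-\sum_j|a_j|e_j.$$
Since $T_l$ is convex and $T_l(0)=0$, we have $T_l(\theta_l\rho_l)\ge\theta_l\rho_{l+1}$. For small $\delta$, (F5), (4), and (5) now show that the corresponding entry of $\Delta^{l+1}$ is at least $\theta_{l+1}\rho_{l+1}$. Using $-a$ gives a point at which it is at most $-\theta_{l+1}\rho_{l+1}$.

The supposition therefore holds for every neuron of layer $l+1$. At the output, some point of $Q_{L+1}$ has $o\le(1-\theta_{L+1})\gamma<0$.

**Step 5: Part (a).** We first define the propagation. Let $\alpha^1_j$ be the given bound on $\max(u_j^+,u_j^-)$, divided by $\sqrt v$. By (F1), $\alpha_j^1\le K_1\rho_1$. Bound $R^l_j$ below by $0$ and above by the chord over $[z^l_j-\alpha^l_j,z^l_j+\alpha^l_j]$, taken to be $0$ if $\alpha^l_j=0$. These are the DeepPoly lines for that interval.

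Bound each of $\pm\Delta^{l+1}_j$ from above by back-substitution, finishing with top-$t$ over all of $\mathcal B$. Let $\alpha^{l+1}_j$ be the larger of the two bounds. By induction, all these inequalities hold on the sets $Q_l$ of $P$.

A back-substitution selects one line for each neuron and one point $y\in\mathcal B$. Its bound is thus attained by a run in which every $R^k_j$ lies on one of its two lines. All such runs are tame. Indeed, by induction, (4) gives $\alpha^l_j\le K_l\rho_l$. Then both lines vanish for $j\notin U_l$, and otherwise $|R^l_j|\le\alpha^l_j/2+|\Delta^l_j|\le2K_l\rho_l$.

Fix $1-\xi/r=\theta_1<\dots<\theta_{L+1}<1$. Suppose that $\alpha^l_j\le\theta_l\rho_l$ for all $j\in U_l\setminus E$, where $|E|\le\delta N_l$. For $l=1$, this is the hypothesis of (a). On each of the above runs,
$$-e_j\le R^l_j\le\tfrac12(\theta_l\rho_l-|z^l_j|)_++e_j.$$
Convexity now gives $T_l(\theta_l\rho_l)\le\theta_l\rho_{l+1}$. For small $\delta$, (F5), (4), and (5) imply $\alpha^{l+1}_j\le\theta_{l+1}\rho_{l+1}$ for every $j$. At the output, the propagation proves $o\ge(1-\theta_{L+1})\gamma>0$. ∎

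**Remark.** For $L=1$, let $a$ be the output row. On true runs, (3) gives
$$o(y)\ge\gamma-t\max_i\Big(|M^{2,1}_i|+\sum_{j\in U}|a_j||A^1_{ji}|\Big).$$
By (F1)–(F5) and Cauchy–Schwarz, as in (5), the maximum is $o(\gamma)$. This is the $O(mv)$-time certificate mentioned in Section 4.

### Proof of Lemma 2

Use induction on the length of the tuples, with length zero as the trivial base. Let $\mathcal F_d$ be the set of prefixes of length $t-1$ that have at least $d$ extensions in $\mathcal F$. Then $|\mathcal F|=\sum_{d=1}^v|\mathcal F_d|$. Since $\sum_{d\le v}1/d\le1+\ln v$, some $d$ satisfies $d|\mathcal F_d|\ge|\mathcal F|/(1+\ln v)$. Apply the induction hypothesis to $\mathcal F_d$, and give each tuple of the resulting tree $d$ of its extensions. ∎

### Proof of Lemma 3

Let $\zeta=\xi/(2t)$. For $d\in[v]$, write $x=(\log_vd)^{1/p}$. We first show that the maximum of $d$ independent copies of $w$ is at least $(x-2\zeta)\lambda$ with probability $1-o(1)$, uniformly in $d$.

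- If $x\le\zeta$, a single copy exceeds $-\zeta\lambda$ with probability $1-o(1)$.
- If $x>\zeta$, let $2\beta=\min_{u\in[\zeta,1]}\big(u^p-(u-\zeta/2)^p\big)>0$. By (1), each copy exceeds $(x-\zeta/2)\lambda$ with probability at least $v^\beta/d$. All $d$ copies fail with probability at most $\exp(-v^\beta)$.

Now fix a tree in $\mathcal T$ and a neuron $j$. Flipping a saturated pixel $i$ contributes $(1-2\bar x_i)w_{ji}$, and these contributions are independent copies of $w$. Walk down the tree, always choosing the extension with the largest contribution. The candidates at level $k$ lie in $V_k$, so their contributions are independent of the earlier choices.

With probability $1-o(1)$, the walk ends at a corner $y$ with
$$\langle w_j,y-\bar x\rangle\ge(r+2\xi-2t\zeta)\lambda=(r+\xi)\lambda.$$
The same holds for $-w_j$.

Take $\delta$ from Lemma 1. By (2), the probability that at least $\delta N$ neurons of $U$ fail in either direction is at most $(o(1))^{\delta N}\le e^{-2N}$. Since $|\mathcal T|\le e^N$ for large $v$, w.h.p. this happens for no tree in $\mathcal T$. By Lemma 1(b), none of these trees is certified, and neither is any piece that contains one. ∎
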